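# On the Value of Devaluation in Rewards Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewards programs routinely take value back from their members: points expire, status lapses, and redemption thresholds rise. Recent work shows that, when purchase probabilities are exogenous, a seller can learn the best "Buy $N$, Get One Free" program at almost no extra cost without ever devaluing points. We ask what devaluation is worth when customers are forward-looking and the seller may run *any* program. Suppose valuations are i.i.d. over time, a customer has discount factor $\delta$, and a period of inactivity destroys on average a fraction at most $\lambda$ of the value of her account. We prove that optimal long-run revenue is the maximum, over static price menus, of revenue plus a share $\eta=\delta\lambda/(1-\delta+\delta\lambda)$ of the customer's extra surplus. The formula is exact for one product at a fixed price, and for any number of products with jointly optimized prices. In particular, no devaluation-free program beats static pricing. For monotone hazard rates, devaluation multiplies revenue by at most $e^\eta$, and this is tight. A simple program with decaying points attains the optimum as $\delta\to1$, at any list prices. Finally, in the two exact cases, one public program that knows neither valuations nor discount factors attains every customer's personalized optimum with $O(\log T)$ regret.

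**Key words:** revenue management, rewards programs, consistency, strategic customers, online learning

## 1. Introduction

A rewards program is a promise that purchases made today will be repaid later. Sellers seldom make this promise unconditionally. Miles expire after a spell of inactivity, hotel status must be re-earned, and the number of points needed for a free coffee is raised from time to time. Customers resent these practices, and regulators have begun to examine them. A seller who considers renouncing them needs to know what they are worth.

Hssaine, Hu, and Pike-Burke (2025) study the cost of such *consistency* in "Buy $N$, Get One Free" (BNGO) programs. They prove that a common threshold loses at most a factor $\pi^2/6$ against personalized thresholds. They also prove that an algorithm which never raises the threshold attains the optimal $\widetilde O(\sqrt T)$ regret. Their model has one product, a fixed price, observable types, and exogenous purchase probabilities. They name joint pricing, multiple products, unobserved types, and strategic behavior as open directions.

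There is also a question of benchmark. Their regret is measured against the best fixed threshold, which is itself devaluation-free. It therefore measures the cost of learning without devaluation, and says nothing about programs that use devaluation by design. This motivates the following questions:

> *Among all rewards programs, how much revenue can a seller earn for a given amount of devaluation? Can this revenue be earned by a single public program, without knowledge of demand?*

To answer them, we consider a seller who repeatedly offers any finite set of products to customers with private valuations. A program may make rewards depend on a customer's history in any way, and customers respond optimally. Our main contribution is to determine *the exact trade-off between devaluation and revenue*.

### 1.1. Main Contributions

**The revenue frontier.** We measure the *devaluation rate* $\lambda$ of a program by the fraction of an account's value that is lost when its owner sits out a period. This one number covers expiry, loss of status, and threshold increases. Let $R(\theta)$ be the revenue of a static price menu $\theta$, and let $U(\theta)$ be the surplus it gives beyond list prices. We prove that no program with rate at most $\lambda$ earns more than
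$$\Phi(\eta)=\max_{\theta:\,U(\theta)\ge0}\{R(\theta)+\eta\,U(\theta)\},\qquad \eta=\frac{\delta\lambda}{1-\delta+\delta\lambda}.$$
For one product, or for any number of products with optimized list prices, this bound is attained for every valuation distribution, every $\delta$, and every $\lambda$ (Theorem 1).

Since $\lambda=0$ gives $\eta=0$, giving up devaluation costs the seller *everything that a program can add to static pricing*. For one product with a monotone hazard rate, the worst-case revenue ratio is exactly $e^\eta-\eta$ at the monopoly list price, and $e^\eta$ under joint pricing. For general distributions it is unbounded (Corollary 1).

**Optimality of points.** The program that attains the frontier exactly charges a membership fee. We show that fees can be dispensed with. A single points balance, which grows with purchases, is debited over time, and is redeemed above a threshold, comes within $5\sqrt{(1-\delta)\ln\frac1{1-\delta}}$ of the frontier (Theorem 2). This holds for all list prices, and the error does not depend on the number of products.

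**Learning without personalization.** We construct one program, offered to everyone, that respects the devaluation limit for every customer and has $O(\log T)$ regret against her optimal personalized program (Theorem 3). It needs no parametric model and no observable types. Thus, in our model, common rules and unknown demand are asymptotically free, whereas devaluation-freeness has a cost that is linear in the horizon.

**Paper organization.** Section 2 presents the model, and Section 3 derives the frontier. Section 4 analyzes the points program, and Section 5 treats learning. Section 6 concludes. Full proofs are in the appendices.

### 1.2. Related Literature

**Frequency rewards programs.** Besides Hssaine et al. (2025), the closest work is Liu, Sun, and Zhang (2021). For a forward-looking customer and one product, they show that a BNGO threshold cannot raise profit unless it is combined with an expiration term or with transaction utility from redemption. The case $\lambda=0$ of Theorem 1 extends their negative finding to all programs and any number of products. Sun and Zhang (2019) explain why finite expiration terms can be profitable, and Chun, Iancu, and Trichakis (2020) study point values as a tool of liability management. These papers optimize within specific families of programs. To our knowledge, the frontier over all programs is new.

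**Dynamic contracts.** Our analysis uses continuation values, following Spear and Srivastava (1987). Repeated sales are known to allow more surplus extraction than static prices (Krishna, Lopomo, and Taylor 2013; Ashlagi, Daskalakis, and Haghpanah 2016). Our points program borrows the use of promised utility as an account balance from Mirrokni et al. (2016), and payouts at an upper threshold from DeMarzo and Fishman (2007). Our membership program is a recurring two-part tariff (Oi 1971). What we add is the limit on devaluation and the exact share of surplus that it lets the seller extract. The factor $e^\eta$ interpolates between $1$ and the known gap of $e$ between welfare and monopoly revenue (see Dhangwatnotai, Roughgarden, and Yan 2015).

**Learning from strategic buyers.** Amin, Rostamizadeh, and Syed (2013) show that a patient seller can learn from a buyer who discounts the future. Zuo (2026) shows that menus can sharply reduce regret. Section 5 combines these ideas with the elicitation method of Becker, DeGroot, and Marschak (1964). It recovers revenue from changes in surplus under scaled prices, as in Chawla, Teng, and Tzamos (2019). Our benchmark is the optimal rewards program rather than the best static price.

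## 2. Preliminaries

**Technical notation.** We write $y^+=\max\{y,0\}$. Given $\delta\in(0,1)$ and $\lambda\in[0,1]$, we let
$$\gamma=1-\delta,\qquad \kappa=\gamma+\delta\lambda,\qquad \eta=\delta\lambda/\kappa,$$
so that $\gamma/\kappa=1-\eta$.

**Products and menus.** The seller offers a finite set $\mathcal X$ of baskets, which includes the empty basket $0$. Production is costless. The single-product case is $\mathcal X=\{0,1\}$. A *menu* is a vector $\theta\in[0,1]^{\mathcal X}$ with $\theta(0)=0$. The list prices form a menu $p$. We write $\bar p$ for the menu that prices every nonempty basket at $1$.

**Rewards programs.** A program has a countable set of states and an initial state $z_1$. In state $z$, the customer chooses from a finite set of actions. Action $a$ delivers a basket $x(a)$, costs $p(x(a))-r(z,a)$, and leads to a possibly random next state $z'$. The rewards $r(z,a)$ are uniformly bounded.

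Participation is voluntary. In every state, each basket is delivered by some action with a nonnegative reward. One such action for the empty basket is designated *idle* and denoted by $0$. Other actions may have negative rewards, which we interpret as optional fees. A program is *fee-free* if all its rewards are nonnegative.

The state may record the date and the whole history, and actions may include redemption choices or the selection of a plan. The model thus includes BNGO cards, tiers, expiring coupons, and subscriptions.

**Behavioral model.** A customer's type is a pair $(F,\delta)$. In period $t$ she privately observes valuations $v_t\in[-1,1]^{\mathcal X}$, with $v_t(0)=0$, drawn i.i.d. from $F$. We impose nothing on $F$, so products may be substitutes or complements, and valuations may be net of a random outside option. She knows her type and the program, and maximizes
$$\mathbb E\sum_{t\ge1}\delta^{t-1}\big[v_t(x(a_t))-p(x(a_t))+r(z_t,a_t)\big].$$
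Ties are broken in the seller's favor, although our upper bounds hold for every optimal strategy.

For a static menu $\theta$, define
$$S(\theta)=\mathbb E\max_x\{v(x)-\theta(x)\},\qquad U(\theta)=S(\theta)-S(p),$$
and let $R(\theta)$ be the expected price of the chosen basket.

Let $V(z)$ be the customer's optimal payoff from state $z$, before she sees her current valuations. The *value of her account* is $W(z)=V(z)-S(p)/\gamma$. We further define
$$A(z,a)=r(z,a)+\delta\,\mathbb E[W(z')\mid z,a],\qquad D(z)=\delta W(z)-A(z,0).$$
The *devaluation* $D(z)$ compares keeping today's account intact until tomorrow with what she actually holds after an idle period. Finally, the *shadow price* of an action and the extra surplus at shadow prices are
$$\theta_z(a)=p(x(a))-A(z,a)+A(z,0),\qquad U_z=\mathbb E\max_a\{v(x(a))-\theta_z(a)\}-S(p).$$

**Objective.** Let $\mathrm{Rev}_T$ be the customer's expected total payment in the first $T$ periods. The seller maximizes the long-run average revenue $\limsup_T \mathrm{Rev}_T/T$. Until Section 5 she knows each customer's type, so customers can be treated separately. The following identity underlies our results.

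**Proposition 1.** *In any program, $W\ge0$, and the customer always chooses an action that maximizes $v_t(x(a))-\theta_{z_t}(a)$. Moreover,*
$$U_z=\gamma W(z)+D(z),\tag{1}$$
$$\mathrm{Rev}_T=\sum_{t=1}^T\mathbb E\big[\theta_{z_t}(a_t)+D(z_t)\big]+\delta\,\mathbb E\big[W(z_{T+1})-W(z_1)\big].\tag{2}$$

We defer the proof to Appendix A. By (2), long-run revenue has two sources: static revenue at the shadow prices, and the loss that the customer would suffer by staying away. The second source counts even if she never does stay away.

**Discussion of modeling assumptions.** As in Liu et al. (2021), customers discount the future while the seller commits to a program and maximizes a long-run average. Remark 2 treats a seller who discounts. Independence of valuations over time rules out habit formation and stockpiling.

Our model and that of Hssaine et al. (2025) are not nested. Purchases may accelerate near a reward in ours, because the shadow price falls. Theirs also accommodates purely psychological effects, such as those documented by Kivetz, Urminsky, and Zheng (2006). Our results therefore do not contradict their theorems.

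## 3. On the Value of Devaluation

We first define the extent to which a program devalues its rewards.

**Definition 1 (Devaluation rate).** A program has *devaluation rate at most $\lambda$* for a customer if
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[D(z_t)^+-\delta\lambda W(z_t)\big]\le0.$$
It has *uniform* rate at most $\lambda$ if $D(z)\le\delta\lambda W(z)$ in every state. It is *devaluation-free* if it has rate $0$.

The first condition only constrains an average, so it allows lumpy events such as annual resets. We prove our upper bound under this weaker condition, while all our constructions satisfy the uniform one. Every program has uniform rate at most $1$, because $A(z,0)\ge0$. By (1), the uniform condition is equivalent to
$$U_z\le\kappa W(z).\tag{3}$$

The definition agrees with the usual meaning of devaluation-freeness for BNGO programs.

**Proposition 2.** *Consider a single-product BNGO program whose thresholds follow a random process independent of the customer's valuations and actions. If the expected number of threshold increases in the first $T$ periods is $o(T)$, the program is devaluation-free for every type.*

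Let $\mathcal R^*(\lambda)$ be the supremum of long-run average revenue over all programs with devaluation rate at most $\lambda$. Define
$$\Phi(\eta)=\max\{R(\theta)+\eta\,U(\theta):\ \theta\text{ a menu},\ U(\theta)\ge0\}.\tag{4}$$
The maximum exists because $S$ is continuous and $R$ is upper semicontinuous. We now state our main result.

**Theorem 1.** *For every type $(F,\delta)$, list menu $p$, and $\lambda\in[0,1]$,*
$$\mathcal R^*(\lambda)\le\Phi\Big(\frac{\delta\lambda}{1-\delta+\delta\lambda}\Big).$$
*If there is a single product, or if $p=\bar p$, equality holds and is attained by a program of uniform rate at most $\lambda$. In particular, when list prices and the program are optimized jointly, the optimal revenue is $\max_\theta\{R(\theta)+\eta S(\theta)\}$.*

The proofs for this section are in Appendix B.

*Interpretation of the frontier.* At $\lambda=0$, the theorem says that no devaluation-free program earns more than the best static menu. This holds however the program combines points, tiers, and fees. At $\lambda=1$ there is no restriction, and the optimum is $\Phi(\delta)$.

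In between, what matters is the speed of devaluation relative to the customer's impatience. If periods are short and the two rates are equal, then $\eta\approx1/2$. For a single product with density $F'$, an interior optimal shadow price solves
$$\theta=(1-\eta)\frac{1-F(\theta)}{F'(\theta)}.$$
This is the monopoly pricing rule with its markup scaled by $1-\eta$.

*Intuition for the share $\eta$.* Suppose a program gives extra surplus $U$ per period at shadow prices. The customer discounts this flow at rate $\gamma$, and the seller can withdraw it only at rate $\delta\lambda$. Her account is therefore worth at least $U/\kappa$. To hold an account of that value, she must receive $\gamma U/\kappa=(1-\eta)U$ per period. This leaves at most $\eta U$ for the seller.

The seller collects this amount with the following *membership program* $\mathsf M(\theta,f)$, defined for $\theta\le p$. The customer starts as a member, and members buy at prices $\theta$. In each period a member may pay a fee $f$. If she does not, she loses her membership forever with probability $\lambda$. She is willing to pay as long as $f\le\eta U(\theta)$.

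Theorem 1 yields the worst-case cost of devaluation-freeness.

**Corollary 1.** *Suppose there is a single product and $\Pr(v>0)>0$.*

*(a) If $\Pr(v\ge y)$ is log-concave in $y\ge0$, then $\mathcal R^*(\lambda)/\mathcal R^*(0)$ is at most $e^\eta-\eta$ when the list price is the monopoly price, and at most $e^\eta$ under joint pricing.*

*(b) If $v\in[1/h,1]$, then the ratio under joint pricing is at most $1+\eta\ln h$.*

*All three bounds are tight for every $\delta$ and $\lambda$.*

For example, take $\eta=1/2$ and exponential valuations. Devaluation then raises revenue by about 15% at the monopoly price, and by about 65% if the list price can change.

Identity (2) also resolves the joint choice of a common price and a common threshold for heterogeneous customers, under a standard condition. Call a single-product type *regular* if its revenue curve $\rho(q)=q\cdot\max\{y:\Pr(v\ge y)\ge q\}$, with $\rho(0)=0$, is concave.

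**Proposition 3.** *For every price $p$ and threshold $N$, the static price $pN/(N+1)$ earns at least as much from every regular type as the BNGO program $(p,N)$. Hence, for any population of regular types, no common price and threshold can beat the best common price alone.*

**Remark 1 (Impact on customers).** Under the optimal membership program, with menu $\theta^*$, the customer's surplus per period is $S(p)+(1-\eta)U(\theta^*)$. A ban on devaluation can therefore hurt both sides. Let $p=1$, and let $v$ equal $1$ with probability $0.6$ and $1/2$ otherwise. At $\eta=0$, revenue is $0.6$ and surplus is $0$. At $\eta=1/2$, revenue is $0.65$ and surplus is $0.15$.

**Remark 2 (A seller who discounts).** Suppose the seller has discount factor $\beta\in[\delta,1)$. A program of uniform rate at most $\lambda$ then earns at most $\Phi(\eta_\beta)/(1-\beta)$, where $\eta_\beta=1-(1-\delta/\beta)/\kappa$ (Appendix B.2). At $\beta=\delta$, this bound does not depend on $\lambda$. The cost that we identify thus comes from the seller being more patient than her customers.

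## 4. A Near-Optimal Points Program

Theorem 1 leaves two issues. Most rewards programs charge no fees, and the theorem does not give equality for multiple products at arbitrary list prices. We address both with a points program.

### 4.1. Program Description

Let $\theta^*$ attain (4), and let $u=U(\theta^*)$. The program keeps one balance, measured in money. Each purchase is credited with the difference between its list price and its price under $\theta^*$, and the balance is debited $u$ per period.

> **Algorithm 1: Decaying Points**
>
> **Input:** a buffer $B\ge4$. Set the floor $L=u/\kappa+B$, the cap $H=L+B$, and the initial balance $b_1=H$.
>
> In each period $t$, when the customer buys basket $x_t$:
>
> 1. If $b_t\ge L$, the account is *active*. Set $y_t=b_t-u+p(x_t)-\theta^*(x_t)$.
> 2. Otherwise, the account is *paused*. Set $y_t=b_t$.
> 3. Pay the reward $(y_t-\delta H)^+$, and set $b_{t+1}=\min\{y_t/\delta,H\}$.

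For one product, or for $p=\bar p$, we may take $\theta^*\le p$, so that every purchase earns a nonnegative credit. For other list menus, some baskets may cost points.

### 4.2. Revenue Guarantee

**Theorem 2.** *Let $\delta\ge0.9$ and $\ell=\ln(1/\gamma)$. For every $F$, $p$, and $\lambda$, Algorithm 1 is fee-free and has uniform rate at most $\lambda$. With $B=2\sqrt{\ell/\gamma}$, its long-run average revenue is at least*
$$\Phi(\eta)-5\sqrt{\gamma\ell}.$$
*If $\mu_0=(1-\eta)u>0$, then with $B=4+\ell/\mu_0$ its revenue is at least $\Phi(\eta)-\gamma\,(8+2\ell/\mu_0+2/\mu_0^2)$.*

Theorems 1 and 2 together show that $\mathcal R^*(\lambda)-\Phi(\eta)\to0$ as $\delta\to1$, uniformly over all instances. This limit corresponds to short periods. It does not force $\eta$ toward $1$, since $\lambda$ shrinks with the period length as well.

### 4.3. Proof Sketch

The update rule makes the value of the account equal to its balance, so an active customer behaves as if she faced the menu $\theta^*$. By revealed preference, her expected credit is at least $u$. The balance therefore drifts upward, and the account is rarely paused. The seller's loss consists of the interest on the buffer and the revenue forgone during pauses. Appendix C gives the formal proof.

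## 5. The Learning Setting

The programs above are tailored to a known type. We now require the seller to offer everyone the same program, without knowing anyone's valuations or discount factor.

### 5.1. Setup

We consider the two cases in which Theorem 1 is exact: a single product, or $p=\bar p$. The seller knows only that $\delta\in[1/2,1-\bar\gamma]$ for some $\bar\gamma>0$. She is evaluated over the first $T$ periods.

**Definition 2 (Regret).** The regret of a program on a customer of type $(F,\delta)$ is $T\,\mathcal R^*(\lambda)-\mathrm{Rev}_T$, where $\mathcal R^*(\lambda)$ is computed for that type.

This benchmark is both clairvoyant and personalized.

### 5.2. Algorithm Description

The program lets the customer choose an introductory offer, and her choice reveals her type. It then waits before using this information. Set
$$m=\lceil28T^2/\bar\gamma\rceil,\qquad K=1+4/\bar\gamma.$$
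The *questions* are the menus whose prices are multiples of $1/m$, together with one extra question $\star$. Let $Q\le(m+1)^{|\mathcal X|}$ be their number, and set
$$n=2+\big\lceil\bar\gamma^{-1}\ln(2m^2Q/\bar\gamma)\big\rceil.$$
For a menu $\theta$, write $\theta'=(1-1/T)\theta$.

> **Algorithm 2: Ask, Wait, Enroll**
>
> 1. In period 1, the customer buys at list prices and gives an answer $\hat s(j)\in\{0,1/m,\dots,1\}$ to each question $j$. The idle action answers $0$ to all of them.
> 2. In period 2, draw a question $j$ and a number $\omega\in\{(i-\frac12)/m:1\le i\le m\}$, uniformly and independently. Pay a bonus $K$. In addition:
>    - If $j$ is a menu $\theta$ and $\hat s(j)>\omega$, charge prices $\theta$ in this period. If $j$ is a menu and $\hat s(j)<\omega$, charge prices $\bar p$ and pay $\omega$.
>    - If $j=\star$, charge list prices. Pay $1$ in period 3 if $\hat s(\star)>\omega$, and pay $\omega$ now otherwise.
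> 3. In periods $3,\dots,n$, charge list prices.
> 4. Extend $\hat s$ to all menus by rounding prices to the grid. Let $\hat\eta$ be the value of $\eta$ at discount factor $(\hat s(\star)-2/m)^+$, and define
> $$\hat R(\theta)=T\big(\hat s(\theta')-\hat s(\theta)\big),\qquad \hat f(\theta)=\hat\eta\,\big(\hat s(\theta')-\hat s(p)-6/m\big)^+.$$
> 5. Choose $\hat\theta\le p$ to maximize $\hat R+\hat f$. From period $n+1$ on, run $\mathsf M(\hat\theta',\hat f(\hat\theta))$.

The bonus makes all rewards in period 2 nonnegative, so this is a valid program.

### 5.3. Regret Guarantee

**Theorem 3.** *For every $F$ and every $\delta\in[1/2,1-\bar\gamma]$, Algorithm 2 has uniform rate at most $\lambda$, and its regret is at most*
$$n+K+3=O\Big(\frac{|\mathcal X|\log(T/\bar\gamma)}{\bar\gamma}\Big).$$

With $\lambda=0$, this is a devaluation-free algorithm with logarithmic regret and no parametric assumption. It avoids the $\Omega(\sqrt T)$ lower bound of Hssaine et al. (2025) because a forward-looking customer knows her own demand and can be paid to reveal it. The theorem identifies a limit rather than a practical procedure, since the questionnaire is long and relies on exact optimization. We do not claim that the logarithm is necessary.

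### 5.4. Proof Sketch

An inaccurate answer lowers the value of the introductory offer. Any gain from it arrives only after period $n$, and is discounted too heavily to compensate. The answers therefore approximate $S$ and $\delta$, which determine a near-optimal membership program. The bonus keeps the account valuable enough for (3) to hold in the first two periods. Appendix D gives the formal proof.

## 6. Conclusion

We have determined how much a rewards program can earn from forward-looking customers, as a function of how quickly it devalues their accounts. Without devaluation, a program adds nothing to static pricing. With it, the seller captures a share $\eta$ of the extra surplus that she creates, and a single balance of decaying points is essentially enough to do so. Common rules and unknown demand add only logarithmic regret.

Several questions remain. Serially correlated valuations may give a program a further source of revenue, and we do not know the frontier in that case. It would also be useful to know the best regret attainable from purchase data alone. Finally, regulation often imposes a minimum validity period rather than a rate. Theorem 1 bounds every such program through its average rate, but the optimal program for a given validity period is open.

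## Appendix A. Section 2 Omitted Proofs

### A.1. Proof of Proposition 1

In every period, the customer can buy her favorite basket at list prices with a nonnegative reward. Hence $W\ge0$.

Her problem is a discounted dynamic program with bounded payoffs. Subtracting $S(p)/\gamma$ from its Bellman equation shows that $W$ is the unique bounded solution of
$$W(z)=\mathbb E\max_a\{v(x(a))-p(x(a))+A(z,a)\}-S(p).\tag{5}$$
A strategy is optimal if and only if it almost surely selects a maximizer in every period. The right-hand side of (5) equals $U_z+A(z,0)$. This gives the choice rule and (1).

By the definitions of $\theta_z$ and $D$, the payment for action $a$ is
$$p(x(a))-r(z,a)=\theta_z(a)+D(z)+\delta\big(\mathbb E[W(z')\mid z,a]-W(z)\big).\tag{6}$$
Taking expectations and summing over $t$ gives (2). ∎

## Appendix B. Section 3 Omitted Proofs

### B.1. Proof of Proposition 2

The state consists of the point balance and the history of thresholds. If the customer takes the product with a balance of at least $N_t$, it is free and the balance resets to zero. Otherwise she pays the list price and gains a point.

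Fix a state $z_t$ and an integer $k$. After idling in period $t$, she can replay her optimal strategy for $z_t$ one period late. To do so, she keeps a virtual account that at step $i\ge0$ uses the threshold $N_{t+i}$ and the valuation $v_{t+1+i}$. By independence, the virtual account has expected discounted payoff $V(z_t)$. Her real account sees the same purchases, but uses the thresholds $N_{t+1+i}$.

Suppose that no increase occurs in periods $t+1,\dots,t+k$. We claim that, during the first $k$ steps, the $j$-th free item arrives in the real account no later than in the virtual one. The accounts start with equal balances, and by induction the previous reset came no later in the real account. So, unless the real $j$-th redemption has already occurred, the real balance is at least the virtual one. The real threshold is also no larger, which proves the claim.

Discounted rewards over $k$ steps are a nonnegative combination of cumulative rewards. The replay therefore loses at most $\delta^k/\gamma$ on this event, and at most $1/\gamma$ otherwise. Thus
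$$\mathbb E D(z_t)^+\le\gamma^{-1}\big(\delta^k+\Pr(\text{an increase occurs in }t+1,\dots,t+k)\big).$$
Average over $t\le T$, let $T\to\infty$, and then let $k\to\infty$. ∎

### B.2. Proof of Theorem 1

Let $\psi(u)=u-(1-\eta)u^+$. We first compare shadow prices with static menus.

**Lemma 1.** *For every $t$ and every state $z$ reached with positive probability,*
$$\mathbb E[\theta_z(a_t)\mid z_t=z]+\psi(U_z)\le\Phi(\eta).$$

*Proof.* Let $x=x(a_t)$. By the choice rule, the left-hand side equals
$$\mathbb E[v_t(x)\mid z_t=z]-S(p)-(1-\eta)U_z^+.\tag{7}$$
Define a menu $\theta$ by giving each basket the lowest shadow price of an action that delivers it, clipped to $[0,1]$. Then $\theta(0)=0$. Raising prices cannot increase surplus, and a basket priced at $1$ gives no surplus. Hence $U(\theta)\le U_z$.

Let $y$ be the choice under $\theta$, with ties broken toward higher prices. We claim that $v_t(y)\ge v_t(x)$. The shadow price of the chosen action is at most $1$, since idling is available. If it is nonnegative, $x$ remains optimal under $\theta$, so $y$ has the same surplus and no lower price. If it is negative, then $\theta(x)=0$ and $v_t(y)\ge v_t(y)-\theta(y)\ge v_t(x)$. This proves the claim.

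Since $\mathbb E v_t(y)=R(\theta)+S(\theta)$, expression (7) is at most $R(\theta)+\psi(U(\theta))$. If $U(\theta)\ge0$, we are done.

Otherwise, continuity gives $\alpha\in[0,1)$ with $U(\alpha\theta)=0$. Let $y'$ be the choice under $\alpha\theta$. Adding the optimality conditions for $y$ and $y'$ gives $\theta(y')\ge\theta(y)$. It follows that $v(y')-v(y)\ge\alpha(\theta(y')-\theta(y))\ge0$. Therefore
$$R(\theta)+\psi(U(\theta))=\mathbb Ev(y)-S(p)\le\mathbb Ev(y')-S(\alpha\theta)=R(\alpha\theta)\le\Phi(\eta).\qquad∎$$

**Upper bound.** By (1), $U_z^+\le D(z)^++\gamma W(z)$. Since $(1-\eta)\kappa=\gamma$, this gives
$$(1-\eta)U_z^+\le(1-\eta)\big(D(z)^+-\delta\lambda W(z)\big)+\gamma W(z).$$
Using (1) again,
$$D(z)=U_z-\gamma W(z)\le\psi(U_z)+(1-\eta)\big(D(z)^+-\delta\lambda W(z)\big).$$
Substitute this into (2) and apply Lemma 1 to obtain
$$\mathrm{Rev}_T\le T\Phi(\eta)+(1-\eta)\sum_{t=1}^T\mathbb E\big[D(z_t)^+-\delta\lambda W(z_t)\big]+\sup_zW(z).$$
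Dividing by $T$ and using Definition 1 proves the bound.

**Attainment.** We use the following property of membership programs.

**Lemma 2.** *For $\theta\le p$ and $f\ge0$, the program $\mathsf M(\theta,f)$ has uniform rate at most $\lambda$ for every type. If $f\le\eta U(\theta)$, it earns $R(\theta)+f$ in every period.*

*Proof.* A member who skips the fee receives the reward $p(x)-\theta(x)\ge0$, so the program is valid. Non-members have $W=D=0$. For a member, idling means buying nothing and skipping the fee. Hence $A(z,0)=\delta(1-\lambda)W$ and $D=\delta\lambda W$.

For a member, (5) reads
$$W=U(\theta)+\max\{\delta W-f,\ \delta(1-\lambda)W\}.$$
Thus $W\ge U(\theta)/\kappa$, and so $\delta\lambda W\ge\eta U(\theta)\ge f$. Paying the fee is therefore optimal. Her basket does not affect the future, so she chooses it as under the static menu $\theta$. ∎

In both cases of the theorem, (4) has a maximizer $\theta^*\le p$. This is immediate for $p=\bar p$. For a single product, a price $\theta>p$ with $U(\theta)\ge0$ forces $\Pr(v>p)=0$. Its objective is then zero, and the price $p$ does at least as well. By Lemma 2, $\mathsf M(\theta^*,\eta U(\theta^*))$ earns $\Phi(\eta)$.

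Finally, $S(\bar p)=0\le S(p)$ for every $p$. Hence $\bar p$ maximizes (4) over list menus, which proves the last statement. ∎

**The bound in Remark 2.** By (1) and (6), the seller's $\beta$-discounted revenue equals
$$\sum_{t\ge1}\beta^{t-1}\,\mathbb E\big[\theta_{z_t}(a_t)+U_{z_t}-(1-\delta/\beta)W(z_t)\big]-(\delta/\beta)W(z_1).$$
By (3), $W(z)\ge U_z^+/\kappa$. The proof of Lemma 1 holds for any $\eta\in[0,1]$, and applying it with $\eta_\beta$ gives the bound. ∎

### B.3. Proof of Corollary 1

Write $\bar F(y)=\Pr(v\ge y)$, and let $p_0$ be the monopoly price. In all cases considered, $\mathcal R^*(0)=p_0\bar F(p_0)$. The objective in (4) at a price $\theta\le p$ is $\theta\bar F(\theta)+\eta\int_\theta^p\bar F(y)\,dy$.

(a) The function $g(s)=\ln\big(\bar F(p_0s)/\bar F(p_0)\big)$ is concave, with $g(1)=0$. Optimality of $p_0$ gives $g(s)\le-\ln s$. For $\epsilon\in(0,1)$, we therefore have
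$$\epsilon\,g(s)\le g(1+\epsilon(s-1))\le-\ln(1+\epsilon(s-1)).$$
Letting $\epsilon\to0$ yields $g(s)\le1-s$. The objective at $\theta=p_0s$ is thus at most
$$p_0\bar F(p_0)\big[(s+\eta)e^{1-s}-\eta e^{1-p/p_0}\big].$$
The maximum of $(s+\eta)e^{1-s}$ is $e^\eta$, attained at $s=1-\eta$. This proves both bounds.

For tightness, let $v=\min\{X,1\}$, where $X$ is exponential with mean $p_0<1$. The displayed bound is then an equality. Take $p=p_0$ for the first claim, and take $p=1$ with $p_0\to0$ for the second.

(b) The objective is non-decreasing on $[0,1/h]$. For $\theta\ge1/h$, the inequality $\bar F(y)\le\mathcal R^*(0)/y$ bounds it by $\mathcal R^*(0)(1+\eta\ln h)$. Equality holds at $\theta=1/h$ when $\bar F(y)=1/(hy)$ on $[1/h,1]$. ∎

### B.4. Proof of Proposition 3

Idling leaves the state unchanged, so $D\equiv0$. Let $q_t$ be the probability, given $z_t$, that the customer takes the product. She does so only if $v_t\ge\theta_{z_t}(1)$. Hence $\theta_{z_t}(1)\,q_t\le\rho(q_t)$.

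Let $\bar q_T=T^{-1}\sum_{t\le T}\mathbb Eq_t$ and $\tilde p=pN/(N+1)$. One unit in every $N+1$ is free, so (2) and Jensen's inequality give
$$\tilde p\,\bar q_T+O(1/T)=\mathrm{Rev}_T/T\le\rho(\bar q_T)+O(1/T).$$
Let $\bar q=\limsup_T\bar q_T$, so that the program earns $\tilde p\,\bar q$. If $\bar q=0$, there is nothing to prove. Otherwise, upper semicontinuity of $\rho$ gives $\tilde p\,\bar q\le\rho(\bar q)$, which means that $\Pr(v\ge\tilde p)\ge\bar q$. The static price $\tilde p$ therefore earns at least $\tilde p\,\bar q$. ∎

## Appendix C. Section 4 Omitted Proofs

### C.1. Proof of Theorem 2

Rewards are nonnegative by construction. In an active period $y_t\ge b_t-2$, and in a paused period $y_t=b_t$. By induction, $y_t\ge L-2>0$ and $b_t\in[L-2,H]$ for all $t$. The reward $r_t$ satisfies
$$r_t+\delta b_{t+1}=y_t.\tag{8}$$

**Step 1: The customer's response.** We check that $W(b)=b$ solves (5). By (8), this choice gives $A=y_t$. The right-hand side of (5) is then $b-u+U(\theta^*)=b$ in an active state, and $b$ in a paused state. By uniqueness, $W(b)=b$.

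The shadow menu is therefore $\theta^*$ in active states and $p$ in paused states. In active states $U_z=u\le\kappa L\le\kappa b$, and in paused states $U_z=0$. By (3), the program has uniform rate at most $\lambda$.

**Step 2: Pauses are rare.** Let $x$ be the customer's choice under $\theta^*$. Then
$$S(p)\ge\mathbb E[v(x)-p(x)]=S(\theta^*)-\mathbb E[p(x)-\theta^*(x)].$$
Her expected credit is thus at least $u$. It follows that $y_t-b_t$ has nonnegative conditional mean in every state.

Define
$$\mu=\gamma(L-2)\ge\mu_0+\gamma B/2,\qquad \xi_t=y_t-b_t+\mu.$$
Given the past, $\xi_t$ has mean at least $\mu$ and lies in an interval of length $2$. Since $y_t/\delta\ge(1+\gamma)y_t\ge y_t+\mu$, the deficit $Y_t=H-b_t$ satisfies
$$Y_1=0,\qquad Y_{t+1}\le(Y_t-\xi_t)^+.$$
The account is paused exactly when $Y_t>B$. This requires $\xi_{t-k}+\dots+\xi_{t-1}<-B$ for some $k\ge1$.

By the Azuma–Hoeffding inequality, a sum of $k$ such terms is at most $k\mu-c$ with probability at most $e^{-c^2/(2k)}$. Taking $c=B+k\mu$ and a union bound, we get
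$$\Pr(\text{paused at }t)\le\sum_{k\ge1}e^{-(B+k\mu)^2/(2k)}\le e^{-B\mu}\sum_{k\ge1}e^{-k\mu^2/2}\le\frac{2e^{-B\mu}}{\mu^2}.$$

**Step 3: Revenue.** By (8), the payment in an active period is $\theta^*(x_t)+u+\delta b_{t+1}-b_t$. In a paused period it is at least $\delta b_{t+1}-b_t$. Moreover,
$$\sum_{t=1}^T(\delta b_{t+1}-b_t)\ge-\gamma HT-H,\qquad \gamma H=(1-\eta)u+2\gamma B.$$
Since $0\le R(\theta^*)+u\le1$, the long-run average revenue is at least
$$R(\theta^*)+\eta u-2\gamma B-\frac{2e^{-B\mu}}{\mu^2},$$
and the first two terms sum to $\Phi(\eta)$.

For $B=2\sqrt{\ell/\gamma}$, we have $B\ge4$ and $\mu\ge\sqrt{\gamma\ell}$. The loss is then at most $4\sqrt{\gamma\ell}+2\gamma/\ell\le5\sqrt{\gamma\ell}$, using $\gamma\le0.1$. For $B=4+\ell/\mu_0$, we have $\mu\ge\mu_0$ and $e^{-B\mu}\le\gamma$, which gives the second bound. ∎

## Appendix D. Section 5 Omitted Proofs

### D.1. Proof of Theorem 3

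Rewards in a membership program are at most $1$ per period. Whatever the answers, the account's value in period $n+1$ therefore lies in $[0,1/\bar\gamma]$. By the choice of $n$,
$$\frac{\delta^n}{\bar\gamma}\le\frac{\delta}{2m^2Q}.\tag{9}$$
Baskets chosen during the first $n$ periods have no effect on later states.

**Step 1: The answers are accurate.** Let $s(\theta)=S(\theta)$ and $s(\star)=\delta$. Suppose that $(j,\omega)$ is drawn. In period-2 money, and up to terms that do not depend on her answers, the customer receives $s(j)$ if $\hat s(j)>\omega$, and $\omega$ otherwise. The grid point nearest to $s(j)$ obtains $\max\{s(j),\omega\}$ for every $\omega$.

Suppose that $|\hat s(j)-s(j)|>2/m$. At the value of $\omega$ adjacent to $\hat s(j)$ on the side of $s(j)$, she loses at least $1/m$. This pair $(j,\omega)$ is drawn with probability $1/(mQ)$. Correcting the answer therefore gains at least $\delta/(m^2Q)$. By (9), this exceeds any resulting change in her payoff after period $n$.

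Hence every optimal answer is within $2/m$ of the truth. Since $S$ is $1$-Lipschitz in the maximum norm, $|\hat s(\theta)-S(\theta)|\le3/m$ for all menus $\theta$.

**Step 2: The devaluation rate.** We verify (3), using $\kappa\ge\bar\gamma$.

- In period 2, $U_z\le1$ and $W(z)\ge K-1=4/\bar\gamma$.
- In period 1, $W(z_1)\ge4\delta/\bar\gamma\ge2/\bar\gamma$. Here $U_{z_1}$ is the gain from the best answers over the idle ones, which is at most $\delta+\delta^n/\bar\gamma\le2$.
- In periods $3,\dots,n$, the shadow menu is $p$, so $U_z=0$.

After period $n$, Lemma 2 applies.

**Step 3: Revenue after enrollment.** Every menu $\theta$ satisfies
$$R(\theta)\le T\big(S(\theta')-S(\theta)\big)\le R(\theta')+1/T.$$
The first inequality follows by using the optimal choice for $\theta$ at prices $\theta'$. The second follows by using the optimal choice for $\theta'$ at prices $\theta$. By Step 1,
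$$R(\theta)-6T/m\le\hat R(\theta)\le R(\theta')+1/T+6T/m.\tag{10}$$

The derivative of $\eta$ with respect to the discount factor is $\lambda/\kappa^2$. On $[0,1-\bar\gamma]$ this is at most $1/\bar\gamma$, because $\kappa\ge\max\{\lambda,\bar\gamma\}$. Hence $\eta-4/(m\bar\gamma)\le\hat\eta\le\eta$. For $\theta\le p$ we also have $0\le U(\theta)\le U(\theta')\le1$. It follows that
$$\eta U(\theta)-\frac{16}{m\bar\gamma}\le\hat f(\theta)\le\eta U(\theta').\tag{11}$$

By the second inequality in (11) and Lemma 2, each period after $n$ earns $R(\hat\theta')+\hat f(\hat\theta)$. Let $\theta^*\le p$ attain (4). Using (10), the choice of $\hat\theta$, and (11), we obtain
$$R(\hat\theta')+\hat f(\hat\theta)\ge\hat R(\theta^*)+\hat f(\theta^*)-\frac{6T}m-\frac1T\ge\Phi(\eta)-\frac{12T}m-\frac{16}{m\bar\gamma}-\frac1T\ge\Phi(\eta)-\frac2T.$$

**Putting it all together.** Total revenue in the first $\min\{n,T\}$ periods is at least $-(K+1)$. By Theorem 1, $\mathcal R^*(\lambda)=\Phi(\eta)\le1$. These periods therefore contribute at most $n+K+1$ to the regret, and the remaining periods contribute at most $2$. ∎
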